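# The Condition Number of Adam: Why Hyperbalancing Accelerates LoRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank adapters are trained with Adam, but the theory of their parameterization concerns gradient descent. We identify a condition number that governs Adam itself. On every convex loss with bounded sublevel sets and light-tailed stochastic gradients, it bounds the number of steps needed by the last iterate of suitably tuned Adam. No projection, clipping or smoothness is required. On badly scaled strongly convex problems, our bound is the square root of the standard bound for adaptive methods. We prove a matching lower bound for all hyperparameters and learning-rate schedules that keep the loss within a constant factor of its initial value. We then prove a local linear rate for BaLoRA with Adam on smooth networks with any number of adapters. The rate depends on the square root of the adapter's condition number. Balance alone does not give this gain: the Gram matrices of the factors must also be diagonal.

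## 1 Introduction

Large pretrained models are commonly specialized by Low-Rank Adaptation (LoRA) (Hu et al., 2022). A frozen weight matrix receives a correction $X=AB$, with $A\in\mathbb R^{a\times r}$ and $B\in\mathbb R^{r\times b}$, and the factors are trained with Adam (Kingma & Ba, 2015). Since many pairs have the same product, one may ask which pair makes training fastest.

Castin et al. (2026) studied this question through the Hessian. For one linear layer, they showed that *balanced* minimizers, for which $A^\top A=BB^\top$, are optimally conditioned. Their method, BaLoRA, resets the factors after each step to $(U\Sigma^{1/2},\Sigma^{1/2}V^\top)$, where $U\Sigma V^\top$ is the SVD of $X$. Such pairs are called *hyperbalanced*.

Their work leaves three questions open:

1. The rate of Adam is unknown, and sign descent is analyzed in its place.
2. BaLoRA with Adam has no convergence guarantee.
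3. At large ranks, BaLoRA outperforms RefLoRA (Zhang et al., 2025), although both are balanced. The Hessian spectrum cannot explain this, because it is the same at all balanced minimizers.

We address all three by replacing the Hessian condition number with one suited to Adam. Our results are as follows.

- We prove a **global, last-iterate, high-probability rate for Adam** on convex losses, governed by an explicit number $\mathcal K$. (Section 2.1)
- We prove a **matching lower bound**. On one problem with $n$ columns and singular value ratio $\kappa$, Adam needs $\tilde\Theta(n\sqrt\kappa)$ steps at a hyperbalanced minimizer and $\tilde\Theta(n\kappa)$ at another balanced minimizer. (Section 2.2)
- We show that, for square layers, **hyperbalanced factors minimize $\mathcal K$** among all factorizations. (Section 3.1)
- We prove **local linear convergence of BaLoRA with Adam** on deep non-linear networks. With one learning rate per singular direction, the rate is independent of the singular values. (Section 3.2)

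### 1.1 Related Works

**Convergence of Adam.** Convex analyses of adaptive methods usually bound the regret on a bounded domain, and pay for its $\ell^\infty$ diameter (Duchi et al., 2011; Reddi et al., 2018). Non-convex analyses bound a gradient norm (Défossez et al., 2022; Xie et al., 2025). Dereich et al. (2025) obtain the local rate of momentum descent when Adam's stabilizer dominates its denominator.

**Adam as a preconditioner.** Das et al. (2024) quantify the preconditioning effect without momentum, mainly on quadratics. Xiao et al. (2025) find a square-root preconditioner for sign descent in high-dimensional linear regression. Cohen et al. (2025) derive the stationary preconditioner of RMSProp heuristically. Our theorem includes momentum, covers general convex losses, and assumes only upper bounds on the gradients.

**Proof techniques.** The inequality in Step 1 of Appendix A is a discounted version of the scale-free online learning argument of Orabona & Pál (2018). Its connection with Adam is due to Ahn et al. (2024) and Ahn & Cutkosky (2024). We combine it with a position–momentum cross term, a classical device for damped oscillators. Orvieto & Gower (2025) give empirical support for our choice $\beta_1=\beta_2$.

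**LoRA optimization.** Mu & Klabjan (2026) and Wang et al. (2026) prove stationarity rates for LoRA. Explicit preconditioning by the Gram matrices is known to remove the adapter's condition number (Tong et al., 2021; Zhang & Pilanci, 2024). SOAP runs Adam in an eigenbasis (Vyas et al., 2025). Our results show that BaLoRA benefits from the same mechanism.

## 2 Adam Has Its Own Condition Number

Let $g_t\in\mathbb R^d$ be the stochastic gradient drawn at $x_t$. With bias correction, Adam reads coordinatewise

$$
\hat m_t=\frac{\sum_{s\le t}\beta_1^{t-s}g_s}{\sum_{s\le t}\beta_1^{t-s}},\qquad
\hat v_t=\frac{\sum_{s\le t}\beta_2^{t-s}g_s^2}{\sum_{s\le t}\beta_2^{t-s}},\qquad
x_{t+1}=x_t-\eta_t\frac{\hat m_t}{\sqrt{\hat v_t}+\varepsilon_0}.
$$

We allow $\varepsilon_0=0$, with the convention $0/0=0$.

### 2.1 The Convex Case

Let $f:\mathbb R^d\to\mathbb R$ be convex, with minimum $f(x_\star)=0$. At a point $x$, the oracle returns a fresh random vector $g$ with $\mathbb Eg\in\partial f(x)$. We assume that

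$$
f(x)\le F\quad\Longrightarrow\quad \mathbb P\big(|g_i|>s\,G_i(F)\big)\le 2e^{-s}\quad\text{for all }s>0\text{ and all }i. \tag{1}
$$

Here $G_i(F)>0$ is non-decreasing in $F$, and $G_i(F)/F$ is non-increasing. The coordinates of $g$ may be dependent, and $g$ may be deterministic. Define

$$
S(F)=\sum_iG_i(F),\qquad
\mathcal K(F)=\frac{S(F)}{F^2}\ \sup_{f(x)\le F}\ \sum_iG_i(F)\,(x_i-x_{\star,i})^2. \tag{2}
$$

Given a horizon $T$, a failure probability $\delta$, a level $F_1>0$ and $\theta\in(0,1/4]$, we use the tuning

$$
\beta_1=\beta_2=1-\theta,\qquad F_t=(1-\theta/6)^{t-1}F_1,\qquad
\eta_t=\frac{F_t}{\lambda^4S(F_t)},\qquad \lambda=C_0\log\frac{2dT}{\theta\delta}, \tag{3}
$$

where $C_0$ is a large universal constant. The following theorem is proved in Appendix A.

**Theorem 2.1.** *Let $\mathcal K=\max_{t\le T}\mathcal K(F_t)$. Assume $\theta\lambda^6\mathcal K\le1$, $f(x_1)\le F_1/10$ and $\varepsilon_0\le\min_iG_i(F_T)$. Then, with probability at least $1-\delta$, Adam with the tuning (3) satisfies*

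$$
f(x_t)\le(1-\theta/6)^{t-1}F_1\qquad\text{for all }t\le T.
$$

Accuracy $\varepsilon$ is therefore reached in $\tilde O(\mathcal K\log(F_1/\varepsilon))$ steps, where $\tilde O$ hides powers of $\lambda$.

The $G_i$ are only upper bounds. Adam's actual denominators can be much smaller and can change abruptly. Regret analyses handle such changes by confining the iterates to a box. Our Lyapunov function contains no preconditioned distance to $x_\star$, so no box is needed.

**Lipschitz losses.** Suppose that the $G_i$ are constant and that $\{f\le F_1\}$ lies within $\ell^\infty$ distance $R$ of $x_\star$. Theorem 2.1 gives $\tilde O(R^2(\sum_iG_i)^2/\varepsilon^2)$ steps. This is the guarantee of projected and averaged AdaGrad, now for the last iterate of plain Adam.

**Quadratic growth.** Suppose that $f(x)\ge\frac12\sum_i\mu_i(x_i-x_{\star,i})^2$ and $G_i(F)^2=\omega_i(F+\nu^2)$, where $\nu$ measures the noise at the minimizer. Then

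$$
\mathcal K(F)\le2\Big(1+\frac{\nu^2}{F}\Big)\max_i\frac{\sqrt{\omega_i}}{\mu_i}\ \sum_j\sqrt{\omega_j}.
$$

For $\nu=0$, the learning rate decays geometrically and the convergence is linear.

To isolate the effect of scaling, take $\nu=0$ and $\omega_i=\chi\mu_i$, and write $\kappa_i=\mu_i/\min_j\mu_j$. Up to constants and logarithms, the numbers of steps needed to halve the loss compare as follows.

| Analysis | General bound, multiplied by $F^2$ | Bound in this case |
|---|---|---|
| SGD | $\sum_iG_i^2\cdot\sup\Vert x-x_\star\Vert_2^2$ | $\chi\sum_i\kappa_i$ |
| Adaptive regret bound | $(\sum_iG_i)^2\cdot\sup\Vert x-x_\star\Vert_\infty^2$ | $\chi(\sum_i\sqrt{\kappa_i})^2$ |
| Theorem 2.1 | $\sum_jG_j\cdot\sup\sum_iG_i(x_i-x_{\star,i})^2$ | $\chi\sum_i\sqrt{\kappa_i}$ |

Here the regret bound never improves on SGD. Theorem 2.1 takes the square root of its dependence on the scales.

### 2.2 No Tuning Does Better

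Consider the loss $\frac12\|AB-Z\|_F^2$ with $Z=[\operatorname{diag}(\kappa,1)\ \ 0]\in\mathbb R^{2\times(n+3)}$. Each orthogonal $2\times2$ matrix $Q$ gives a balanced minimizer

$$
A_Q=\operatorname{diag}(\sqrt\kappa,1)\,Q,\qquad B_Q=[A_Q^\top\ \ 0].
$$

All of these have the same Hessian spectrum. In the quadratic model of the loss at this minimizer, the last $n+1$ columns of $B$ decouple from the other parameters. Rebalancing does not act on them at first order. Their loss is

$$
f_Q(W)=\tfrac12\|A_QW\|_F^2,\qquad W\in\mathbb R^{2\times(n+1)}.
$$

Stochastic gradients have the form $A_Q^\top\hat G$, where $\hat G$ is an unbiased estimate of the residual $A_QW$. We compare the hyperbalanced choice $Q=I$ with $Q=Q_0=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.

**Theorem 2.2.** *Fix $R\ge10$, and let $n$ and $\kappa$ be large enough in terms of $R$. There are an initial residual of loss $1$ and an oracle $\hat G$, both independent of $Q$, with the following properties. The entries of $\hat G$ are bounded by $12\sqrt{Rf_Q}$.*

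*Run Adam with any $\beta_1,\beta_2\in[0,1)$, any $\varepsilon_0\ge0$ and any deterministic schedule $\eta_t\ge0$. Suppose that, with probability at least $1/2$, the loss reaches $1/8$ by time $T$ without first exceeding $R$. Then, for a constant $c_R>0$,*

$$
T\log(2T)\ \ge\ c_R\begin{cases}n\sqrt\kappa&\text{if }Q=I,\\ n\kappa&\text{if }Q=Q_0.\end{cases}
$$

*For SGD with momentum, obtained by removing Adam's denominator, the bound $c_Rn\kappa$ holds for both choices of $Q$.*

The proof is in Appendix B. For $R=10$, formula (2) gives $\mathcal K=O(n\sqrt\kappa)$ when $Q=I$ and $\mathcal K=O(n\kappa)$ when $Q=Q_0$. Moreover, Theorem 2.1 keeps the loss below $10$.

Theorem 2.1 is thus sharp up to logarithms in both cases. Adam gains a factor $\sqrt\kappa$ over SGD at the hyperbalanced minimizer. A rotation that preserves balance removes this gain.

## 3 Hyperbalanced Factors Suit Adam Best

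### 3.1 A Single Linear Layer

Let $X=AB$ have singular values $\sigma_1\ge\dots\ge\sigma_r>0$, with $r<\min(a,b)$. Write $A_k$ for the columns of $A$ and $B_k$ for the rows of $B$.

If the gradient noise on $X$ is isotropic, the gradient of an entry of $A_k$ has scale $\|B_k\|\sqrt F$. That of an entry of $B_k$ has scale $\|A_k\|\sqrt F$. For the quadratic model, taken modulo the invariance of the product, (2) becomes

$$
\mathcal K(A,B)=2\sum_k\big(a\|B_k\|+b\|A_k\|\big)\cdot
\max_{\Delta}\ \min_{\Xi B+A\Psi=\Delta}\ \sum_k\big(\|B_k\|\,\|\Xi_k\|^2+\|A_k\|\,\|\Psi_k\|^2\big).
$$

The maximum is over matrices of the form $\Delta=\Xi B+A\Psi$ with $\|\Delta\|_F=1$. The next result is proved in Appendix C.1.

**Proposition 3.1.** *Every factorization of $X$ satisfies $\mathcal K(A,B)\ge4\sqrt{ab}\sum_k\sqrt{\sigma_k/\sigma_r}$. Moreover,*

$$
\mathcal K(A,B)=2(a+b)\begin{cases}\sum_k\sqrt{\sigma_k/\sigma_r}&\text{if }(A,B)\text{ is hyperbalanced},\\[2pt]
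\sum_k\sigma_k/\sigma_r&\text{if }(A,B)\text{ is balanced and all }\|A_k\|\text{ are equal}.\end{cases}
$$

Hyperbalanced factors are therefore optimal when $a=b$. In general, they are optimal up to the factor $(a+b)/(2\sqrt{ab})$.

For a spectrum $\sigma_k\propto k^{-p}$ with $1<p<2$, the two sums are of order $r$ and $r^p$. The gap grows with the rank, which is consistent with the comparison of BaLoRA and RefLoRA reported by Castin et al. (2026).

### 3.2 Deep Non-Linear Networks

Let $\mathcal L$ be a $C^3$ loss of a tuple $X=(X^j)_j$ of adapters $X^j\in\mathbb R^{a_j\times b_j}$. Let $X_\star$ be a tuple of rank-$r$ matrices, each with distinct singular values $\sigma_{j,1}>\dots>\sigma_{j,r}>0$. Set $f=\mathcal L-\mathcal L(X_\star)$.

We make two assumptions on a neighborhood $\mathcal U$ of $X_\star$ among rank-$r$ tuples. Below, $U^j\Sigma^j(V^j)^\top$ is the thin SVD of $X^j$.

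- **Growth.** $f(X)\ge\frac\mu2\|X-X_\star\|_F^2$.
- **Gradients.** The estimate $\hat G$ of $\nabla\mathcal L(X)$ is unbiased. Each entry of $\hat G^jV^j$ and of $(U^j)^\top\hat G^j$ exceeds $s\sqrt{\omega f(X)}$ in absolute value with probability at most $2e^{-s}$.

The ratio $\chi=\omega/\mu$ does not depend on the factorization. With exact gradients, the assumptions hold at every minimizer whose Riemannian Hessian is positive definite, whatever its residual. In that case, $\chi$ can be taken of the order of the condition number of this Hessian. With minibatches, the assumptions require the noise to vanish at $X_\star$. For example, $\chi=O(1)$ for one linear layer with a rank-$r$ target and a single standard Gaussian input per step.

BaLoRA takes an Adam step on all factors, then replaces each pair by its hyperbalanced form. The moments $\hat m_t$ and $\hat v_t$ are left untouched. We choose the signs of the singular vectors by continuity.

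Each of the $d=r\sum_j(a_j+b_j)$ parameters belongs to some $A^j_k$ or $B^j_k$, and we write $\sigma(i)=\sigma_{j,k}$ for such a parameter $i$. Let $\sigma_{\min}=\min_i\sigma(i)$.

**Theorem 3.2.** *Use the tuning (3) with $\varepsilon_0=0$ and $G_i(F)=\sqrt{2\omega\sigma(i)F}$. Assume $\theta\lambda^6\mathcal K\le1$, where*

$$
\mathcal K=4\chi\sum_j(a_j+b_j)\sum_{k=1}^r\sqrt{\sigma_{j,k}/\sigma_{\min}}.
$$

*There is $c_\star>0$, depending only on $\mathcal L,X_\star,\mathcal U,\mu,\omega$, for which the following holds. Start from the hyperbalanced factors of $X_1\in\mathcal U$, with $10f(X_1)\le F_1\le c_\star\theta^2/\lambda^4$. Then, with probability at least $1-\delta$, BaLoRA satisfies*

$$
f(X_t)\le(1-\theta/6)^{t-1}F_1\qquad\text{for all }t\le T.
$$

*Suppose instead that parameter $i$ has learning rate $\eta_t/\sqrt{\tilde\sigma(i)}$, where $\tilde\sigma(i)$ is a fixed number within a factor $2$ of $\sigma(i)$. Then the same conclusion holds with $G_i(F)=2\sqrt{\omega F}$ and $\mathcal K=16\chi d$.*

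The proof is in Appendix C.2. The numbers $\tilde\sigma(i)$ can be read from the SVD that BaLoRA computes at the initial point.

For the loss $\frac12\|AB-Z\|_F^2$, one has $\chi=O(\sigma_r/(\sigma_r-\sigma_{r+1}))$ in terms of the singular values of $Z$. The sign descent bound of Castin et al. (2026) is of order $d\,\sigma_1/(\sigma_r-\sigma_{r+1})$. Theorem 3.2 gives $\tilde O\big(d\sqrt{\sigma_1\sigma_r}/(\sigma_r-\sigma_{r+1})\big)$ for Adam itself. Full-batch gradient descent has no factor $d$, so the comparison with non-adaptive methods is most relevant for stochastic gradients, as in Theorem 2.2.

## 4 Conclusion

The number $\mathcal K$ governs Adam on convex losses. It distinguishes minimizers that the Hessian spectrum cannot tell apart, and it selects the hyperbalanced factors used by BaLoRA.

Our results have three limits:

- The upper bounds take $\beta_1=\beta_2$ close to $1$ and omit weight decay.
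- The lower bound concerns a quadratic model, and runs whose loss stays within a fixed factor of its initial value.
- The guarantee for BaLoRA is local. Its convergence from the standard LoRA initialization remains open.

## A The upper bound for Adam

Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide universal constants that do not depend on $C_0$.

Write $\beta=1-\theta$, $G_{t,i}=G_i(F_t)$ and $S_t=S(F_t)$. By the monotonicity assumptions, each of $F_t$, $G_{t,i}$, $S_t$ and $\eta_t$ is multiplied at every step by a number in $[1-\theta/6,1]$.

### A.1 An energy lemma

We state the main argument so that it also applies to BaLoRA. Let $(g_t)$ be an adapted sequence, let $\mathbb E_t$ denote expectation given the past before $g_t$, and set $\bar g_t=\mathbb E_tg_t$. Let $u_t$ be the Adam step computed from $g_1,\dots,g_t$ with the tuning (3), and let $p_t=\sum_{s\le t}\beta^{t-s}g_s$.

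Let $f_t\in\mathbb R$ and $z_t\in\mathbb R^d$ be predictable. We set $p_0=u_0=0$, $f_0=f_1$, $z_0=z_1$ and $\eta_0=\eta_1$. Define

$$
\mathcal A_t=\{f_s\le F_s/2\text{ for all }1\le s<t\}.
$$

**Lemma A.1.** *Assume $\theta\lambda^6\mathcal K\le1$, $f_1\le F_1/10$ and $\varepsilon_0\le\min_iG_{T,i}$. Suppose that, for each $t\le T$, the following hold on $\mathcal A_t$:*

- **(H1)** $|g_{t,i}|\le\lambda G_{t,i}$ *for all $i$, and* $S_t\sum_iG_{t,i}z_{t,i}^2\le\mathcal KF_t^2$;
- **(H2)** $f_t\le f_{t-1}+\langle\bar g_t,u_{t-1}\rangle+\theta F_t/\lambda$;
- **(H3)** $0\le f_t\le\langle\bar g_t,z_t\rangle+F_t/\lambda$;
- **(H4)** $|\langle p_{t-1},z_t-z_{t-1}-u_{t-1}\rangle|\le F_t/\lambda$.

*Then $\mathbb P(\mathcal A_{T+1})\ge1-\delta/2$.*

*Proof.*

**Step 1: kinetic energy.** Fix a coordinate and omit its index. Put

$$
\ell_t=\sum_{s\le t}\beta^{t-s},\qquad e_t=\sum_{s\le t}\beta^{t-s}|g_s|,\qquad
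D_t=\Big(\ell_t\sum_{s\le t}\beta^{t-s}g_s^2\Big)^{1/2}+\varepsilon_0\ell_t.
$$

Then $u_t=-\eta_tp_t/D_t$ and $D_t\ge\sqrt\beta D_{t-1}$. By Cauchy–Schwarz, $|p_t|\le e_t\le D_t$, and hence $|u_t|\le\eta_t$. Define

$$
K_t=\frac{\eta_tp_t^2}{2D_t},\qquad h_t=\frac{\eta_{t-1}g_t^2}{e_t}.
$$

Let $p'=\beta p_{t-1}$ and $D'=\sqrt\beta D_{t-1}$, so that $|p'|\le\beta e_{t-1}\le D'\le D_t$. Consider

$$
\rho=\frac{(p'+g_t)^2}{2D_t}-\frac{p'^2}{2D'}-\frac{p'g_t}{D'}.
$$

- If $|g_t|\le D'$, then $e_t\le2D'$. Hence $\rho\le g_t^2/(2D')\le g_t^2/e_t$. Also, $(g_tu_{t-1})^2=2K_{t-1}\eta_{t-1}g_t^2/D_{t-1}\le4K_{t-1}h_t$.
- If $|g_t|>D'$, then $e_t\le2|g_t|$. Hence $\rho\le|g_tp'|/D'+g_t^2/(2D_t)\le\frac32|g_t|\le3g_t^2/e_t$. Also, $|g_tu_{t-1}|\le2h_t$.

From now on, $K_t$ and $h_t$ denote the sums over all coordinates. Multiplying the bounds on $\rho$ by $\eta_{t-1}\ge\eta_t$, and using Cauchy–Schwarz for the second inequality, we obtain

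$$
K_t\le\beta^{3/2}K_{t-1}-\sqrt\beta\,\langle g_t,u_{t-1}\rangle+3h_t,\qquad
|\langle g_t,u_{t-1}\rangle|\le2\sqrt{K_{t-1}h_t}+2h_t. \tag{4}
$$

**Step 2: injected energy.** On $\mathcal A_t$, we have $h_t\le\eta_{t-1}\|g_t\|_1\lesssim F_t/\lambda^3$.

Consider a block $J$ of at most $1/\theta$ consecutive times, and a coordinate satisfying $|g_t|\le M$ on $J$. Let $E_t=\sum_{s\in J,\,s\le t}|g_s|$. Since $\beta^{1/\theta}\ge1/4$, we have $e_t\ge E_t/4$. Therefore

$$
\sum_{t\in J}\frac{g_t^2}{e_t}\le4\sum_{t\in J}|g_t|\min\Big(1,\frac M{E_t}\Big)
\le4\int_0^{M/\theta}\min\Big(1,\frac ME\Big)dE=4M\Big(1+\log\frac1\theta\Big).
$$

Summing over coordinates with (H1) gives, for any $s\in J$,

$$
\sum_{t\in J}\mathbf 1_{\mathcal A_t}h_t\lesssim F_s/\lambda^2. \tag{5}
$$

**Step 3: the cross term.** Let $I_t=-\langle p_t,z_t\rangle$. On $\mathcal A_t$, (H1) and a geometric sum give $D_{t,i}\lesssim\lambda G_{t,i}/\theta$. By Cauchy–Schwarz,

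$$
\theta^2I_t^2\le\frac{2\theta^2K_t}{\eta_t}\sum_iD_{t,i}z_{t,i}^2\lesssim\theta\lambda^5\mathcal K\,K_tF_t\le K_tF_t/\lambda.
$$

It follows that

$$
\theta|I_t|\le K_t/4+O(F_t/\lambda). \tag{6}
$$

Since $-\langle p_{t-1},u_{t-1}\rangle=2K_{t-1}$, (H4) gives

$$
I_t\le\beta I_{t-1}+2\beta K_{t-1}-\langle g_t,z_t\rangle+F_t/\lambda. \tag{7}
$$

**Step 4: contraction.** Define

$$
\mathcal E_t=K_t+\Big(\sqrt\beta+\frac\theta2\Big)f_t+\frac\theta2I_t,\qquad
N_t=-\Big\langle g_t-\bar g_t,\ \sqrt\beta\,u_{t-1}+\frac\theta2z_t\Big\rangle.
$$

Add the first inequality of (4), $\sqrt\beta$ times (H2), and $\theta/2$ times both (H3) and (7). Since $\beta^{3/2}+\theta\beta\le1-\theta/2$, we get on $\mathcal A_t$

$$
\mathcal E_t\le\mathcal E_{t-1}-\frac\theta2\big(K_{t-1}+f_{t-1}+\theta I_{t-1}\big)+3h_t+N_t+\frac{2\theta F_t}\lambda.
$$

We have $\frac78\le\sqrt\beta+\frac\theta2\le1$. Omitting the time index, (6) gives

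$$
\tfrac12(K+f+\theta I)-\tfrac13\mathcal E\ \ge\ \tfrac16K+\tfrac13\theta I\ \ge\ -O(F/\lambda).
$$

Thus, on $\mathcal A_t$,

$$
\mathcal E_t\le(1-\theta/3)\,\mathcal E_{t-1}+3h_t+N_t+O(\theta F_t/\lambda),\qquad
\mathcal E_t\ge\tfrac78(K_t+f_t)-O(F_t/\lambda). \tag{8}
$$

**Step 5: concentration.** Let $\mathcal B_t=\{K_s+f_s\le F_s/2\text{ for all }1\le s<t\}$. This event is predictable and contained in $\mathcal A_t$.

On $\mathcal B_t$, (4) gives $\langle g_t,u_{t-1}\rangle^2\lesssim F_th_t$. By (H1) and Cauchy–Schwarz, $\theta^2\langle g_t,z_t\rangle^2\le\theta^2\lambda^2\mathcal KF_t^2\le\theta F_t^2/\lambda^4$. Hence

$$
\mathbb E_tN_t=0,\qquad |N_t|\lesssim F_t\lambda^{-3/2},\qquad \mathbb E_tN_t^2\lesssim F_t\,\mathbb E_th_t+\theta F_t^2/\lambda^4.
$$

Fix $\tau\le T$. For $t\le\tau$, put $w_t=(1-\theta/3)^{\tau-t}$ and $\pi_t=w_tF_t/F_\tau\le(1-\theta/6)^{\tau-t}$. Define

$$
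Y_t=\mathbf 1_{\mathcal B_t}\,\lambda w_t\big(N_t-\lambda^{3/2}h_t\big)/F_\tau.
$$

Then $|Y_t|\lesssim\lambda^{-1/2}$. On $\mathcal B_t$, using $\lambda^3h_t^2\lesssim F_th_t$,

$$
\mathbb E_tY_t=-\lambda^{5/2}\pi_t\frac{\mathbb E_th_t}{F_t},\qquad
\mathbb E_tY_t^2\lesssim\lambda^2\pi_t\Big(\frac{\mathbb E_th_t}{F_t}+\frac\theta{\lambda^4}\Big).
$$

For large $C_0$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb E_te^{Y_t}\le1+O(\theta\pi_t/\lambda^2)$. Consequently $\mathbb E\exp(\sum_{t\le\tau}Y_t)\le2$. By Markov's inequality and a union bound, with probability at least $1-2Te^{-\lambda/10}\ge1-\delta/2$, we have $\sum_{t\le\tau}Y_t\le\lambda/10$ for every $\tau\le T$.

Work on this event and suppose that $\mathcal B_\tau$ holds. Summing (5) over blocks gives $\sum_{t\le\tau}w_th_t\lesssim F_\tau/\lambda^2$. Unrolling (8) from $\mathcal E_0\le F_1/10$ then gives

$$
\mathcal E_\tau\le\Big(\tfrac1{10}+\tfrac1{10}+O(\lambda^{-1/2})\Big)F_\tau.
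$$

The second inequality of (8) yields $K_\tau+f_\tau\le F_\tau/2$, so $\mathcal B_{\tau+1}$ holds. Induction on $\tau$ concludes the proof. ∎

### A.2 Proof of Theorem 2.1

Consider a modified run in which $g_t$ is replaced by $0$ whenever some coordinate exceeds $\lambda G_{t,i}$ in absolute value. Apply Lemma A.1 to this run, with $f_t=f(x_t)$ and $z_t=x_t-x_\star$.

We first show that $f_t\le F_t$ on $\mathcal A_t$. This is clear for $t=1$. Otherwise, $f_{t-1}\le0.6F_t$. If $f_t>F_t$, the segment $[x_{t-1},x_t]$ contains a point of loss $F_t$. By (1), this point has a subgradient of $\ell^1$ norm at most $2S_t$. Convexity gives $0.4F_t\le2S_t\eta_{t-1}\lesssim F_t/\lambda^4$, a contradiction.

Hypothesis (H1) now follows from (2), and the left side of (H4) is zero.

On $\mathcal A_t$, a replacement has conditional probability at most $2de^{-\lambda}$. By (1), the original $i$-th coordinate has second moment at most $4G_{t,i}^2$. Its mean therefore changes by at most $2G_{t,i}\sqrt{2de^{-\lambda}}\le\theta G_{t,i}/\lambda^2$.

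Convexity gives (H2) and (H3) without error terms for the original mean. The change of mean contributes at most $\theta S_t\eta_{t-1}/\lambda^2\le\theta F_t/(2\lambda)$ to (H2). It contributes at most $\theta\sqrt{\mathcal K}F_t/\lambda^2\le F_t/(2\lambda)$ to (H3).

Lemma A.1 thus applies. Except on an event of probability $\delta/2+2dTe^{-\lambda}\le\delta$, the event $\mathcal A_{T+1}$ holds and no replacement occurs. The modified run is then the true run. ∎

## B The lower bound

The proof uses two kinds of coordinates. Noise in the steep coordinates bounds the sum of the learning rates. That sum in turn bounds the distance that a flat coordinate can travel.

### B.1 Bounded variance limits the learning rates

**Lemma B.1.** *Let $\beta\in[0,1)$, $\ell_t=\sum_{s\le t}\beta^{t-s}$ and $\alpha>0$, and let $\gamma_t\ge0$ be deterministic. Starting from $p_0=0$ and a deterministic $x_1\ne0$, consider*

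$$
p_t=\beta p_{t-1}+\alpha x_t+\xi_t,\qquad x_{t+1}=x_t-\gamma_tp_t/\ell_t,
$$

*where the $\xi_t$ are martingale differences with $\frac12\le\mathbb E\xi_t^2\le1$. Suppose that $\mathbb Ex_t^2\le V$ for all $t\le T+1$, and that $N:=1/(\alpha^2V)\ge1000$. Then*

$$
\alpha\sum_{t\le T}\gamma_t\lesssim1+\frac TN\log\frac{2TV}{x_1^2}.
$$

*Proof.* Rescale so that $V=1$ and $\alpha=N^{-1/2}$. Put $w=\lfloor N/100\rfloor$ and $\ell=1/(1-\beta)$.

**Step 1: short memory.** Let $J=[t_0,t_1]$ be a block of at most $w$ times, with $\ell_{t_0}\le w$. Then

$$
x_{t_1+1}-x_{t_0}=-\sum_{s\le t_1}\Gamma_s(\alpha x_s+\xi_s),\qquad
\Gamma_s=\sum_{t\in J,\ t\ge s}\frac{\gamma_t\beta^{t-s}}{\ell_t},
$$

and $\|\Gamma\|_1=\sum_{t\in J}\gamma_t$.

For $s\le t_0$, we have $\Gamma_s=\beta^{t_0-s}\Gamma_{t_0}$. These terms have sum $\ell_{t_0}\Gamma_{t_0}$, and their sum of squares is at least $\ell_{t_0}\Gamma_{t_0}^2/2$. There are at most $w$ other terms, so $\|\Gamma\|_1\le3\sqrt w\,\|\Gamma\|_2$. The triangle inequality in $L^2$ gives

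$$
2\ge\|\Gamma\|_2/\sqrt2-\alpha\|\Gamma\|_1\ge\alpha\|\Gamma\|_1.
$$

If $\ell\le w$, summing over blocks proves the lemma. In all cases, this step handles the times $t\le w$. It remains to treat $w<t\le T$ when $\ell>w$.

**Step 2: a telescoping identity.** Put $V_t=\mathbb Ex_t^2$, $P_t=\mathbb Ep_t^2$ and $k=\lfloor w/2\rfloor$. Since $\beta^k\ge1/2$, expanding the last $k$ steps gives $\sqrt{P_t}\ge\sqrt{k/8}-\alpha k$. Thus $P_t\gtrsim N$ for $t\ge w$. Also, $\sqrt{P_{t+1}}\ge\beta\sqrt{P_t}-\alpha\ge\frac12\sqrt{P_t}$.

Define

$$
Z_t=\frac{\mathbb E[x_tp_t]}{P_t},\qquad Z_t^+=\frac{\mathbb E[x_{t+1}p_t]}{P_t}=Z_t-\frac{\gamma_t}{\ell_t}.
$$

Both are bounded in absolute value by $P_t^{-1/2}\lesssim\alpha$. Expanding $p_{t+1}$ gives

$$
(Z_{t+1}-Z_t^+)P_{t+1}=\beta(1-\beta)Z_t^+P_t-2\beta\alpha(Z_t^+)^2P_t+\alpha V_{t+1}-Z_t^+\big(\alpha^2V_{t+1}+\mathbb E\xi_{t+1}^2\big).
$$

The second term is non-positive, so $Z_{t+1}-Z_t^+\lesssim\alpha(1/\ell+1/P_{t+1})$. Telescoping yields

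$$
\sum_{w<t\le T}\frac{\gamma_t}{\ell_t}\lesssim\alpha\Big(1+\frac T\ell+\sum_{t=2}^T\frac1{P_t}\Big). \tag{9}
$$

**Step 3: a determinant identity.** Let $\Lambda_t=V_tP_t-(\mathbb E[x_tp_t])^2$ be the Gram determinant of $(x_t,p_t)$ in $L^2$. Adding a multiple of one vector to the other preserves it, and $\xi_t$ is orthogonal to the past. Hence

$$
\Lambda_t=\beta^2\Lambda_{t-1}+V_t\,\mathbb E\xi_t^2.
$$

In particular, $\Lambda_1\ge x_1^2/2$ and $\Lambda_T\le T$. Moreover,

$$
\frac1{P_t}\le\frac{V_t}{\Lambda_t}\le2\Big(1-\frac{\beta^2\Lambda_{t-1}}{\Lambda_t}\Big)\le2\log\frac{\Lambda_t}{\beta^2\Lambda_{t-1}}.
$$

The last sum in (9) is therefore $O(\log(2T/x_1^2)+T/\ell)$. Since $\ell_t\le\min(\ell,T)$, we obtain $\sum_{w<t\le T}\gamma_t\lesssim\alpha T\log(2T/x_1^2)$. Multiplying by $\alpha$ proves the lemma. ∎

### B.2 Proof of Theorem 2.2

**Step 1: the instance.** Write the columns of $QW$ as $(x^j,y^j)$ for $0\le j\le n$. The columns of the residual are $(\sqrt\kappa\,x^j,y^j)$. Start from $(x^0,y^0)=(0,1)$, and from $(x^j,y^j)=((n\kappa)^{-1/2},0)$ for $j\ge1$. The initial loss is $1$.

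Let $M=4\sqrt R$. When $1/8<f_Q\le R$, all entries of the residual are at most $M/2$ in absolute value. In that case, the oracle randomizes the whole first row and the second entry of column $0$. It replaces each of these entries by an independent variable in $\{-M,M\}$ with the same mean, and returns the other entries exactly. For other values of the loss, it returns the exact residual. Its entries are always bounded by $12\sqrt{Rf_Q}$.

**Step 2: steep coordinates.** Consider the run while $1/8<f_Q\le R$. In a column $j\ge1$, let $M\zeta_t$ be the first entry of $\hat G$. Then $\zeta_t=\pm1$ has conditional mean $\alpha x_t^j$, where $\alpha=\sqrt\kappa/M$.

Put $q=1$ if $Q=I$ and $q=2$ if $Q=Q_0$, and let $\bar M=M\sqrt{\kappa/q}$. The gradient of this column has $q$ non-zero entries, each equal to $\bar M\zeta_t$. Thus $y^j$ stays zero, and $\hat v_t=\bar M^2$ on these entries for every $\beta_2$. It follows that $x^j$ obeys the recursion of Lemma B.1, with

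$$
\beta=\beta_1,\qquad \xi_t=\zeta_t-\alpha x_t^j,\qquad \gamma_t=\sqrt q\,\eta_t\frac{\bar M}{\bar M+\varepsilon_0}.
$$

**Step 3: the flat coordinate.** We claim that $|y^0_{t+1}-y^0_t|\le\rho\gamma_t$, with $\rho=1$ for $Q=I$ and $\rho=O(\kappa^{-1/2})$ for $Q=Q_0$.

For $Q=I$, the step is at most $\eta_tM/(M+\varepsilon_0)\le\gamma_t$.

For $Q=Q_0$, the two gradient entries of column $0$ are $\bar M(\zeta_t\pm\zeta_t'/\sqrt\kappa)$, with $\zeta_t,\zeta_t'\in\{-1,1\}$. Their first moments are bounded by $2\bar M$ and differ by at most $2\bar M/\sqrt\kappa$. Both values of $\sqrt{\hat v_t}$ lie within $\bar M/\sqrt\kappa$ of $\bar M$. The two Adam steps therefore differ by $O(\gamma_t/\sqrt\kappa)$. This difference is $\sqrt2$ times the step of $y^0$, which proves the claim.

For SGD with momentum, Steps 2 and 3 hold for both choices of $Q$, with $\gamma_t=\eta_tM\sqrt\kappa$ and $\rho=\kappa^{-1/2}$.

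**Step 4: conclusion.** A loss of at most $1/8$ requires $|y^0|\le1/2$. Hence there is a least $T'<T$ with $\rho\sum_{t\le T'}\gamma_t\ge1/2$. This time is deterministic. On the success event, the loss lies in $(1/8,R]$ up to time $T'$, and it is at most $R$ at time $T'+1$.

Define $n$ independent auxiliary copies of the recursion in Step 2. Each uses the noise described there when $|\alpha x_t|\le1/2$, and an independent uniform sign for $\xi_t$ otherwise. They can be coupled to agree with $x^1,\dots,x^n$ up to time $T'+1$ on the success event.

Each auxiliary $x_t$ is a deterministic affine combination of martingale differences. These are bounded by $2$ and have variance at least $3/4$. Azuma's inequality therefore gives $\mathbb Ex_t^4\lesssim(\mathbb Ex_t^2)^2$.

Let $V=4R/(n\kappa)$, and suppose that $\mathbb Ex_t^2>V$ for some $t\le T'+1$. By Chebyshev's inequality, the event $\frac\kappa2\sum_{j\ge1}(x_t^j)^2\le R$ then has probability $O(1/n)<1/2$. This contradicts the assumed success probability.

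Lemma B.1 thus applies with $N=4n$ and $V/x_1^2=4R$. It gives

$$
\frac{\sqrt\kappa}{8\rho\sqrt R}\le\alpha\sum_{t\le T'}\gamma_t\lesssim1+\frac Tn\log(8RT).
$$

For large $\kappa$, the term $1$ is absorbed by the left side. Substituting the values of $\rho$ proves all the claims. ∎

## C Hyperbalanced factors

### C.1 Proof of Proposition 3.1

**Lower bound.** Rotfel'd's inequality states that $M\mapsto\sum_k\sqrt{\sigma_k(M)}$ is subadditive (Bhatia, 1997, Chapter IV). Applied to $X=\sum_kA_kB_k$, it gives

$$
\sum_k\big(a\|B_k\|+b\|A_k\|\big)\ge2\sqrt{ab}\sum_k\sqrt{\|A_k\|\|B_k\|}\ge2\sqrt{ab}\sum_k\sqrt{\sigma_k}.
$$

We now show that the max–min factor is at least $\sigma_r^{-1/2}$. Let $D_A=\operatorname{diag}(\|A_k\|)$ and $D_B=\operatorname{diag}(\|B_k\|)$. Let $s_A$ and $s_B$ be the $r$-th singular values of $\tilde A=AD_A^{-1/2}$ and $\tilde B=D_B^{-1/2}B$.

Take $\Delta=uw^\top B$, where $u$ is a unit vector orthogonal to the range of $A$. Any solution of $\Xi B+A\Psi=\Delta$ has $u^\top\Xi=w^\top$, so its cost is at least $w^\top D_Bw$. Optimizing over $w$ shows that the max–min is at least $s_B^{-2}$. By symmetry, it is also at least $s_A^{-2}$.

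Finally, $X=\tilde A(D_AD_B)^{1/2}\tilde B$. The diagonal entries of the middle matrix are $\|\tilde A_k\|\|\tilde B_k\|\ge s_As_B$. Hence $\sigma_r\ge(s_As_B)^2\ge\min(s_A,s_B)^4$, as required.

**Hyperbalanced factors.** Define the linear map

$$
\mathcal Z(\Delta)=(\Xi,\Psi)=\big((I-UU^\top)\Delta V\Sigma^{-1/2},\ \Sigma^{-1/2}U^\top\Delta\big). \tag{10}
$$

Then $\Xi B+A\Psi$ is the orthogonal projection of $\Delta$ onto the tangent space of the rank-$r$ matrices at $X$. Moreover,

$$
\sum_k\sigma_k\big(\|\Xi_k\|^2+\|\Psi_k\|^2\big)\le\|\Delta\|_F^2. \tag{11}
$$

Since $\|A_k\|=\|B_k\|=\sqrt{\sigma_k}$, the max–min is at most $\sigma_r^{-1/2}$. By the lower bound, it equals this value.

**Balanced factors with equal norms.** Here $\|A_k\|^2=\|B_k\|^2=\bar\sigma:=\frac1r\sum_k\sigma_k$. Consider the map $(\Xi,\Psi)\mapsto\Xi B+A\Psi$. Its composition with its adjoint is $\Delta\mapsto U\Sigma U^\top\Delta+\Delta V\Sigma V^\top$, whose least non-zero eigenvalue is $\sigma_r$. The max–min is thus $\sqrt{\bar\sigma}/\sigma_r$, which gives the formula. ∎

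### C.2 Proof of Theorem 3.2

In this proof, $O_\star(\cdot)$ hides constants depending only on $\mathcal L,X_\star,\mathcal U,\mu,\omega$.

Let $w_t$ and $w_\star$ be the vectors of hyperbalanced factors of $X_t$ and $X_\star$. We also view $f$ as a function of the factors. Since the singular values are distinct, the factors depend smoothly on $X$ near $X_\star$. We work close enough to $X_\star$ that each singular value is at most twice its value there.

The gradients of a pair are $\hat GV\Sigma^{1/2}$ and $\Sigma^{1/2}U^\top\hat G$. They satisfy (1) with $G_i(F)=\sqrt{2\omega\sigma(i)F}$. This is where hyperbalancing is used.

Modify the run as in Appendix A.2. We apply Lemma A.1 with $f_t=f(X_t)$ and $z_t=\mathcal Z(X_t-X_\star)$, where (10) is formed at $X_\star$ in each layer.

**Step 1: local expansion.** Work on $\mathcal A_t$ and write $F=F_t$. The growth assumption and the bound $\|u_{t-1}\|_\infty\le\eta_{t-1}=O_\star(\sqrt F)$ show, by induction, that $X_t\in\mathcal U$ and $w_t-w_\star=O_\star(\sqrt F)$ when $c_\star$ is small.

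Let $\mathcal J$ be the differential of the product map at $w_\star$, and let $H=\nabla^2f(w_\star)\succeq0$. In each layer, $\ker\mathcal J$ consists of the directions $(A_\star\Omega,-\Omega B_\star)$ with $\Omega\in\mathbb R^{r\times r}$. They are tangent to curves of minimizers, so $H$ vanishes on them.

Rebalancing preserves the product. Therefore

$$
X_t-X_\star=\mathcal J(w_t-w_\star)+O_\star(F),\qquad X_t-X_{t-1}=\mathcal Ju_{t-1}+O_\star(F).
$$

Since $\mathcal J\mathcal Z$ is the orthogonal projection onto the range of $\mathcal J$,

$$
z_t-(w_t-w_\star)\in\ker\mathcal J+O_\star(F),\qquad z_t-z_{t-1}-u_{t-1}\in\ker\mathcal J+O_\star(F). \tag{12}
$$

Taylor's formula gives $f_t=\frac12z_t^\top Hz_t+O_\star(F^{3/2})$ and $\nabla f(w_t)=Hz_t+O_\star(F)$. By (12) and the convexity of the quadratic form,

$$
f_t\le f_{t-1}+\langle\nabla f(w_t),u_{t-1}\rangle+O_\star(F^{3/2}),\qquad
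f_t\le\langle\nabla f(w_t),z_t\rangle+O_\star(F^{3/2}). \tag{13}
$$

**Step 2: hypotheses (H1)–(H3).** We have $\|\nabla f(w_t)\|_1\le2S_t\sqrt{f_t/F}$. The first inequality in (13) thus gives

$$
f_t\le0.6F+3\lambda^{-4}\sqrt{f_tF}+O_\star(F^{3/2}),
$$

and hence $f_t\le F$. By (11) and the growth assumption, $\sum_i\sigma(i)z_{t,i}^2\le2F/\mu$. Therefore

$$
S_t\sum_iG_{t,i}z_{t,i}^2\le2\omega F\sum_i\sqrt{\frac{\sigma(i)}{\sigma_{\min}}}\cdot\frac{2F}\mu=\mathcal KF^2.
$$

This proves (H1). Since $\sqrt F\le\sqrt{c_\star}\,\theta/\lambda^2$, hypotheses (H2) and (H3) follow from (13) and the bounds on the change of mean in Appendix A.2.

**Step 3: hypothesis (H4).** By (12), $z_t-z_{t-1}-u_{t-1}=k+O_\star(F)$. In each layer, $k=(A_\star\Omega,-\Omega B_\star)$ with $\Omega=O_\star(\sqrt F)$.

In each layer, $g_s$ has the form $(\hat GB_s^\top,A_s^\top\hat G)$, where $(A_s,B_s)$ are the factors at time $s$. It is therefore orthogonal to $(A_s\Omega,-\Omega B_s)$. Since $\|g_s\|=O_\star(\lambda\sqrt{F_s})$ and $w_s-w_\star=O_\star(\sqrt{F_s})$, we get $\langle g_s,k\rangle=O_\star(\lambda F_s\sqrt F)$.

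Sum these bounds with the weights $\beta^{t-1-s}$, and use $\|p_{t-1}\|=O_\star(\lambda\sqrt F/\theta)$. For small $c_\star$, this gives

$$
|\langle p_{t-1},z_t-z_{t-1}-u_{t-1}\rangle|=O_\star(\lambda F^{3/2}/\theta)\le F/\lambda.
$$

Lemma A.1 applies, and we remove the modification as in Appendix A.2. This proves the first claim.

**Step 4: one learning rate per singular direction.** Use the coordinates $w_i'=\sqrt{\tilde\sigma(i)}\,w_i$. Since $\varepsilon_0=0$, Adam's ratio is unchanged when a gradient coordinate is rescaled. In these coordinates, the method is therefore Adam with the common learning rate $\eta_t$.

The new gradients satisfy (1) with $G_i(F)=2\sqrt{\omega F}$, and (11) gives $\|z_t'\|^2\le4F/\mu$. Thus (H1) holds with $\mathcal K=16\chi d$. The inner products in (H2)–(H4) are invariant under the change of coordinates, so the rest of the proof is unchanged. ∎
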